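\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\title{A Short Stability Proof for the\\ LMI-Based Reset Unknown Input Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Hosseini, Khayatian, Karimaghaee, Fiacchini and Dav\'o for the Reset Unknown Input Observer (R-UIO). The hypotheses are theirs: the base error dynamics is Hurwitz, two Linear Matrix Inequalities (LMIs) hold, and each reset occurs inside the jump sector after a prescribed relative decrease of a quadratic function. The proof bounds a single number, the logarithmic drop of that function between two resets. It needs no auxiliary Lyapunov function or level sets, and it treats finite and infinite reset sequences together. It also strengthens asymptotic stability to exponential stability with an explicit rate, and it gives a minimum time between resets while the error is nonzero. The companion theorems, on full-state measurement and on a polytope of initial errors whose vertex trajectories all obey the reset law, are proved as well.
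\end{abstract}

\keywords{Unknown input observer, reset systems, exponential stability, dwell time}

\section{Introduction}

An Unknown Input Observer (UIO) estimates the state of a plant in such a way that an unmeasured input does not enter the error dynamics. Full-order designs for linear plants are given in \cite{yang,darouach}, and an LMI design for a class of nonlinear plants is given in \cite{chen}.

Reset control aims at better transients by letting the controller state jump. It began with the Clegg integrator \cite{clegg} and the first order reset element \cite{horowitz}, and it was later applied to observers; see for example \cite{paesa}. The two ideas are combined in the R-UIO of Hosseini et al.\ \cite{source}, which was published in \cite{journal} and extended to nonlinear plants in \cite{sequel}.

The main stability result of \cite{source} is its Theorem~2. It allows a reset to be postponed, so the quadratic function $V$ supplied by the LMIs may grow for a while. The proof in \cite{source} bounds this growth using a second Lyapunov function and three nested level sets. It then proves a contraction from one reset to the next in two cases, according to where the reset lands, and discusses Zeno solutions in each case. Finally, it argues separately for finitely and infinitely many resets. This is the only proof known to the present author. Comparisons below refer to the arXiv text \cite{source}; the full texts of \cite{journal,sequel} were not consulted.

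In this paper, the decay is measured in elapsed time instead of in the number of resets. Let $d$ be the drop of $\ln V$ along a flow of length $h$ that ends in a reset. The reset law gives $d\ge\epsilon$, and the Hurwitz flow gives $ah-\gamma\le d\le bh$ for fixed constants $a,b,\gamma$. These inequalities bound $h$ below by a constant and $d$ below by a constant multiple of $h$, and the theorem follows by adding up the drops. The only outside fact used is the textbook bound on the exponential of a Hurwitz matrix.

The observation that the reset law forces a contraction is due to \cite{source}. Checking a Lyapunov function only at switching or jump instants is a classical idea \cite{branicky,ye}; see \cite{briatseuret} for linear impulsive systems. Our way of removing the constant $\gamma$ amounts to taking a weighted geometric mean of two bounds. This device is also standard, and it appears for impulsive systems in the proof of \cite[Lemma~3.4]{bfp}. No result of these papers is needed in the proofs.

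Section~\ref{sec:cuio} recalls the base observer. Section~\ref{sec:ruio} proves the three theorems of \cite{source}, with the same numbering. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes.

\section{Conventional UIO (C-UIO)}\label{sec:cuio}

Let the plant be
\begin{equation}\label{plant}
\dot x=Ax+Bu+Dv,\qquad y=Cx,
\end{equation}
with state $x\in\R^n$, known input $u$, unknown input $v$ and output $y$. The full-order observer is
\begin{equation}\label{cuio}
\dot Z=NZ+Gu+Ly,\qquad \hat x=Z-Ey,
\end{equation}
where
\[
\begin{gathered}
M=I+EC,\qquad MD=0,\qquad G=MB,\\
N=MA-KC,\qquad L=K(I+CE)-MAE.
\end{gathered}
\]
These relations give $NM+LC=MA$. Hence the error $e=\hat x-x=Z-Mx$ satisfies $\dot e=Ne$. As in \cite{source}, the gain $K$ is chosen so that $N$ is Hurwitz, and this is assumed throughout.

Fix a symmetric matrix $P>0$ and write $V(z)=z^TPz=\|z\|^2$. Since $N$ is Hurwitz, there are constants $a,b>0$ and $\gamma\ge0$ such that
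\begin{equation}\label{twosided}
\exp(-bs)\,V(z)\ \le\ V\big(\exp(Ns)z\big)\ \le\ \exp(\gamma-as)\,V(z)
\end{equation}
for all $s\ge0$ and $z\in\R^n$. The upper bound holds because the entries of $\exp(Ns)$ are linear combinations of terms $s^l\exp(\lambda s)$ with $\operatorname{Re}\lambda<0$. The lower bound holds with $b=2\|N\|$, because $\|\exp(-Ns)\|\le\exp(\|N\|s)$ in the induced norm.

\section{Reset UIO (R-UIO)}\label{sec:ruio}

The R-UIO follows \eqref{cuio} between resets, and at a reset it applies
\[
Z^+=(M-A_REC)Z-(I-A_R)MEy .
\]
Put $H=A_R-A_RM+M$. Since $EC=M-I$ and $H-I=(I-A_R)(M-I)$, this update reads $Z^+=HZ-(H-I)Mx$, that is,
\[
e^+=He .
\]
A zero error stays zero under both flows and resets, and then satisfies every bound below. Resets made after the error has vanished do not change the observer, so they are disregarded.

\subsection{R-UIO with full-state measurement}

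For a symmetric matrix $F$, the jump sector is $\mathcal J=\{z: z^TFz\le0\}$. The design conditions of \cite{source} are
\begin{subequations}
\begin{align}
N^TP+PN+\lambda_fP+\tau_fF&<0,\label{lmi1}\\
\begin{bmatrix}\lambda_jP+\tau_jF&(Q-QM+PM)^T\\ Q-QM+PM&P\end{bmatrix}&\ge0,\label{lmi2}\\
H^TFH+\tau_wF&>0,\label{lmi3}
\end{align}
\end{subequations}
where $\lambda_f,\tau_f,\tau_j,\tau_w>0$, $0<\lambda_j\le1$ and $A_R=P^{-1}Q$.

Note that $Q-QM+PM=PH$. Evaluating the quadratic form in \eqref{lmi1} at $e$, and the one in \eqref{lmi2} at the vector $(z,-Hz)$, gives
\begin{align}
\dot V&\le-\lambda_fV\quad\text{along flows outside }\mathcal J,\label{flow}\\
V(Hz)&\le\lambda_jV(z)+\tau_jz^TFz\quad\text{for all }z.\label{jump}
\end{align}
In particular, a reset from $\mathcal J$ never increases $V$.

\begin{theorem}\label{thm1}
Let \eqref{lmi1}--\eqref{lmi3} hold, and let the observer reset as soon as $e\in\mathcal J$. Then each reset takes a nonzero error out of $\mathcal J$, the time between resets has a positive lower bound, and
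\[
V(e(t))\le\exp(-\lambda_ft)\,V(e(0))\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
By \eqref{lmi3}, $(Hz)^TF(Hz)>-\tau_wz^TFz\ge0$ for every nonzero $z\in\mathcal J$, so $Hz\notin\mathcal J$. The set $\{z\in\mathcal J:V(z)=1\}$ is compact and $\mathcal J$ is a closed cone. Hence there is $\delta>0$ with $\exp(Ns)Hz\notin\mathcal J$ for all $s\in[0,\delta]$ and all nonzero $z\in\mathcal J$. Resets are thus at least $\delta$ apart, and the solution exists for all $t\ge0$. The bound follows from \eqref{flow} and \eqref{jump}.
\end{proof}

\subsection{R-UIO with partial state measurement}

When $e$ is not measured, a reset cannot be timed to coincide with the entry of $e$ into $\mathcal J$. Let $t_0=0$ be the initial time, and let $T_R=\{t_1<t_2<\cdots\}\subset(0,\infty)$ be a finite or infinite sequence of reset times. The error dynamics is
\begin{equation}\label{sys}
\dot e(t)=Ne(t)\quad(t\notin T_R),\qquad e(t_k^+)=He(t_k^-)\quad(t_k\in T_R),
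\end{equation}
with $e(t_k)=e(t_k^+)$. Given $\epsilon\in(0,1)$, the reset law of \cite{source} requires that, for every $t_k\in T_R$,
\begin{subequations}\label{law}
\begin{align}
e(t_k^-)&\in\mathcal J,\label{sector}\\
V(e(t_k^-))&\le(1-\epsilon)V(e(\tau_k)).\label{test}
\end{align}
\end{subequations}
Here $e(\tau_k)$ is the first point of $\mathcal J$ on the arc from $e(t_{k-1}^+)$ to $e(t_k^-)$, and $\tau_k\in[t_{k-1},t_k]$ is the time at which it is reached. This point exists by \eqref{sector}.

\begin{theorem}\label{thm2}
Let $N$ be Hurwitz, let \eqref{lmi1} and \eqref{lmi2} hold, and put $\mu=a\epsilon/(\epsilon+\gamma)$, with $a,b,\gamma$ as in \eqref{twosided}. Then every solution of \eqref{sys} that obeys the reset law \eqref{law} is defined for all $t\ge0$, has $t_k-t_{k-1}\ge\epsilon/b$, and satisfies
\begin{equation}\label{decay}
V(e(t))\le\exp(\gamma-\mu t)\,V(e(0)).
\end{equation}
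The constants depend neither on $e(0)$ nor on $T_R$. Thus, under this law, the error dynamics has no Zeno solutions and is globally exponentially stable, hence asymptotically stable.
\end{theorem}

\begin{proof}
For $t_k\in T_R$, put
\[
h=t_k-t_{k-1},\qquad d=\ln\frac{V(e(t_{k-1}^+))}{V(e(t_k^-))}.
\]
By \eqref{flow}, $V$ does not increase from $t_{k-1}^+$ to $\tau_k$, so \eqref{test} gives $d\ge-\ln(1-\epsilon)\ge\epsilon$. Together with \eqref{twosided}, this yields
\begin{equation}\label{key}
\epsilon\le d\le bh,\qquad ah\le d+\gamma\le\Big(1+\frac\gamma\epsilon\Big)d .
\end{equation}
Thus $h\ge\epsilon/b$ and $d\ge\mu h$. Since resets from $\mathcal J$ do not increase $V$, adding up the drops gives $V(e(t_k^+))\le\exp(-\mu t_k)V(e(0))$ for every $k\ge0$. Since $h\ge\epsilon/b$, each $t\ge0$ has a last $t_k\le t$. By \eqref{twosided} and $\mu\le a$,
\[
V(e(t))\le\exp\big(\gamma-a(t-t_k)-\mu t_k\big)V(e(0))\le\exp(\gamma-\mu t)V(e(0)).\qedhere
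\]
\end{proof}

\begin{remark}
The Zeno argument in \cite{source} shows that each gap $t_k-t_{k-1}$ is positive, which by itself does not prevent the reset times from accumulating. The uniform bound $\epsilon/b$ completes that step. Also, allowing a reset from $\mathcal J$ at the initial time does not affect \eqref{decay}, by \eqref{jump}.
\end{remark}

To implement the law without measuring $e$, it is tested in \cite{source} on finitely many computable trajectories.

\begin{assumption}\label{ass}
The initial error lies in a known polytope $\mathcal S$ with vertices $e_{v_1},\dots,e_{v_{N_v}}$.
\end{assumption}

Let $e_{v_i}(t)$ be the solution of \eqref{sys} that starts at $e_{v_i}$. All these solutions, and the true error, use the same sequence $T_R$, and a reset is disregarded only if all of them have vanished.

\begin{theorem}\label{thm3}
Let $N$ be Hurwitz, and let \eqref{lmi1}, \eqref{lmi2} and Assumption~\ref{ass} hold. Suppose that each $e_{v_i}(t)$ obeys both parts of \eqref{law}, with its own entry times. Then $t_k-t_{k-1}\ge\epsilon/b$ and
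\[
V(e(t))\le\exp(\gamma-\mu t)\max_iV(e_{v_i})\qquad\text{for all }t\ge0 .
\]
Moreover, there is a constant $\kappa$, depending only on $\mathcal S$ and $P$, such that $V(e(t))\le\kappa\exp(\gamma-\mu t)V(e(0))$ for every $e(0)$ in the linear span of $\mathcal S$. In particular, \eqref{sys} is asymptotically stable for these initial errors.
\end{theorem}

\begin{proof}
Theorem~\ref{thm2} applies to each vertex trajectory, and gives the bound on $t_k-t_{k-1}$. For fixed $T_R$, the system \eqref{sys} is linear. Hence $e(0)=\sum_i\alpha_ie_{v_i}$ implies $e(t)=\sum_i\alpha_ie_{v_i}(t)$, and
\[
\|e(t)\|\le\exp\big((\gamma-\mu t)/2\big)\sum_i|\alpha_i|\,\|e_{v_i}\| .
\]
Convex coefficients give the first estimate. For the second, expand $e(0)$ in a fixed basis of the span chosen among the vertices. The sum is then a norm of $e(0)$, so it is at most a constant times $\|e(0)\|$.
\end{proof}

\begin{remark}
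The displayed statement of Theorem~3 in \cite{source} does not repeat the sector condition \eqref{sector}. The text preceding it requires the reset law of Theorem~2, and its proof invokes that theorem, so the condition is part of the intended hypothesis. The second example below shows that it cannot simply be deleted.
\end{remark}

\begin{remark}
The sector condition can, however, be weakened to
\[
\sum_ie_{v_i}(t_k^-)^TFe_{v_i}(t_k^-)\le0,
\]
provided that each vertex trajectory has met $\mathcal J$ since the previous reset and still satisfies \eqref{test}. This is the second reset law of \cite[Section~4]{source}, which is used there without a stability proof. Put $W(t)=\sum_iV(e_{v_i}(t))$. Summing over $i$ shows that $W$ satisfies \eqref{twosided} along flows, that $W(t_k^-)\le(1-\epsilon)W(t_{k-1}^+)$, and, by \eqref{jump}, that $W(t_k^+)\le W(t_k^-)$. The proof of Theorem~\ref{thm2} uses nothing else. By convexity of $V$, it gives $V(e(t))\le W(t)\le\exp(\gamma-\mu t)W(0)$ for $e(0)\in\mathcal S$.
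\end{remark}

\section{Examples}\label{sec:examples}

Any Hurwitz matrix $N$ and any $H$ arise from an R-UIO: take $C=D=I$, $E=-I$, $K=-N$ and $A_R=H$. It therefore suffices to specify the error dynamics. By a Schur complement, \eqref{lmi2} is equivalent to $\lambda_jP+\tau_jF-H^TPH\ge0$.

\medskip\noindent\textbf{Explicit constants.} Take $N$, $H$ and the jump sector from the illustrative example of \cite{source}, with a simpler $P$:
\[
N=\begin{bmatrix}-0.1&1\\-1&-0.1\end{bmatrix},\quad
H=\begin{bmatrix}0&0.4\\-2&0\end{bmatrix},\quad
F=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},
\]
and $P=\operatorname{diag}(5,1)$. Here $N^TP+PN+4F=-0.2P$ and $H^TPH=0.8P$. Thus \eqref{lmi1} and \eqref{lmi2} hold with $\lambda_f=0.1$, $\tau_f=4$, $\lambda_j=0.9$ and $\tau_j=0.2$.

The matrix $\exp(Ns)$ is $\exp(-0.1s)$ times a rotation, and $N^TP+PN+2P>0$. So \eqref{twosided} holds with $a=0.2$, $\gamma=\ln5$ and $b=2$. For $\epsilon=1/2$, Theorem~\ref{thm2} shows that resets obeying \eqref{law} are at least $1/4$ apart and that
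\[
V(e(t))\le5\exp(-0.047\,t)\,V(e(0)).
\]
As observed in \cite{source}, this system can diverge if \eqref{test} is dropped. Indeed, start from $(0,1)^T$ and reset at $t_k=k\pi/2$. Then \eqref{sector} holds, but each period multiplies the error by $-2\exp(-\pi/20)\approx-1.71$.

\medskip\noindent\textbf{Deleting the sector condition.} Take
\[
N=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\quad
H=\begin{bmatrix}0&0\\5&0\end{bmatrix},\quad
F=\begin{bmatrix}24&0\\0&-1\end{bmatrix},\quad P=I.
\]
Then \eqref{lmi1} and \eqref{lmi2} hold with $\lambda_f=\lambda_j=\tau_j=1$ and $\tau_f=1/25$. Let $\mathcal S=\{(0,1)^T\}$ and $t_k=k\pi/2$. Then
\[
e(t_k^+)=\big(5\exp(-\pi/2)\big)^k(0,1)^T\in\mathcal J .
\]
Hence $\tau_k=t_{k-1}$ and $V(e(t_k^-))=\exp(-\pi)V(e(\tau_k))$, so \eqref{test} holds with $\epsilon=1/2$. Only \eqref{sector} fails, and the error diverges because $\exp(\pi/2)<5$.

\section{Conclusion}\label{sec:conclusion}

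For a Hurwitz base observer satisfying \eqref{lmi1} and \eqref{lmi2}, the stability of the reset law of \cite{source} reduces to the scalar inequalities \eqref{key}. They show that each flow ending in a reset lasts at least a fixed time and lowers $\ln V$ by at least a fixed multiple of its length. This gives exponential stability and excludes Zeno solutions in one step. The result for a polytope of initial errors then follows by linearity.

\end{document}
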